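\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MOV}{\mathrm{MOV}}
\newcommand{\CRd}{\mathrm{CR}_{\mathrm{det}}}
\newcommand{\CRr}{\mathrm{CR}_{\mathrm{rand}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of a Spherical Parameter Space: Optimal Parameter Movement in Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continual learner on a sphere in $\R^d$ must keep its parameter in the common acceptable region of the tasks it retains, without knowing which tasks come next. We determine, up to absolute constants, how much farther it must travel than a learner that knows the whole stream. Suppose that the acceptable regions are convex and fit in geodesic balls of angular radius $r\le\pi/2$. If no task may be forgotten, the optimal ratio is $\Theta(\sqrt d)$ with randomization and $\Theta(\sqrt{d\min\{d,1+\log(1/\cos r)\}})$ without it. If a finite window of tasks is retained, the two ratios are $\Theta(d)$ and $\Theta(d\min\{\sqrt d,1/\cos r\})$. In particular, deterministic convex body chasing on the sphere has ratio $\Theta(d^{3/2})$, whereas in every normed space the ratio is at most $d$ and randomization does not help. Compared with Euclidean space, the sphere therefore costs a deterministic learner a factor $\Theta(\sqrt d)$ and a randomized learner only a constant. We also determine all four ratios when the regions are geodesic balls of any fixed radius, including balls larger than a hemisphere.
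\end{abstract}

\section{Introduction}
A continual learner has to change enough to fit each new task, and little enough to preserve what it has learned \cite{Wang}. Parameter displacement is a standard measure of this tension. Regularization methods penalize it \cite{EWC}, and curvature bounds on forgetting are stated in terms of it \cite{Mirzadeh}. If each task is identified with its set of acceptable parameters, learning without forgetting means staying in an intersection of sets \cite{Knoblauch}. For linear regression and linear classification, sequential training is a sequence of projections onto such sets \cite{Evron22,Evron23}, and the resulting forgetting rates under random orderings are now nearly settled \cite{SK}.

Mirhosseini \cite{Mirhosseini} asked what effect a spherical parameter space has on this picture. That work models acceptable regions by geodesic balls, gives a range for the number of clustered tasks whose regions intersect, and bounds the information carried by a parameter that moves inside the intersection. It does not bound the length of the parameter's path. A nonempty intersection allows a learner that knows all tasks to make a single move. A learner that meets the tasks one at a time can be displaced many times, and the ratio between the two path lengths measures the stability lost to sequential learning.

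In flat space this ratio is the subject of convex body chasing, introduced by Friedman and Linial \cite{FL}. Argue, Gupta, Guruganesh and Tang \cite{AGGT} proved an $O(d)$ Euclidean upper bound, Sellke \cite{Sellke} proved the bound $d$ in every norm, and Christianson \cite{Christianson} recently proved a matching $\Omega(d)$ lower bound. For nested sets, which correspond to learning without forgetting, the Euclidean bound $O(\sqrt{d\log d})$ of \cite{BKLLS} was recently improved to the optimal $O(\sqrt d)$ \cite{Nested}. Randomization is useless in these problems, because the mean position of a randomized learner is feasible and moves no farther than the learner does on average. The flat results transfer to the sphere when the regions have angular radius bounded below $\pi/2$. The transfer loses an unbounded factor as the radius approaches $\pi/2$, which is the radius of a linear classification constraint.

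We determine the optimal ratios on the sphere uniformly in the dimension and the radius. Randomized learners attain the flat rates all the way to $r=\pi/2$. Deterministic learners lose a further factor that grows to $\Theta(\sqrt d)$. This factor depends logarithmically on $1/\cos r$ when all tasks are retained, and linearly when old tasks expire. To our knowledge, these are the first tight bounds for convex body chasing on the whole sphere.

Section \ref{sec:model} defines the model. Section \ref{sec:flat} relates it to flat space and shows how to remove randomness. Section \ref{sec:main} states the main theorems. All proofs are in the appendices.

\textit{Notations}: The letters $c,C$ denote positive absolute constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The total variation of a scalar sequence is $\TV(x)=\sum_t|x_t-x_{t-1}|$. We assume $d\ge4$ and use the convention $1/0=\infty$.

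\section{Acceptable Regions and the Movement of a Learner}\label{sec:model}
Ratios of lengths do not depend on the radius of the sphere, so we rescale the parameter space $\mathbb S^{d-1}(\sqrt d)$ of \cite{Mirhosseini} to the unit sphere $\mathbb S^{d-1}$. The geodesic distance is $d_{geo}(v,w)=\arccos\ip vw$, and $B_\theta(r)$ is the closed geodesic ball with center $\theta$ and radius $r$. We often use the inequality
\begin{equation}\label{eq:normalize}
d_{geo}\left(\frac{p}{\|p\|},\frac{p'}{\|p'\|}\right)\le\frac\pi2\,\frac{\|p-p'\|}{\min\{\|p\|,\|p'\|\}},\qquad p,p'\ne0.
\end{equation}

A \emph{convex region} is a nonempty intersection of the sphere with a closed convex cone. For $0<r\le\pi/2$, let $\mathfrak C_r$ be the class of convex regions that are contained in some ball of radius $r$. The class $\mathfrak C_{\pi/2}$ contains every convex region except the sphere itself. For $0<r<\pi$, let $\mathfrak B_r$ be the class of balls of radius $r$.

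Task $t$ is given by its acceptable region $\cL_t$. For a \emph{retention window} $\ell\in\{1,2,\dots,\infty\}$, the feasible set at time $t$ is
\begin{equation}
\cK_t=\bigcap_{\max\{0,t-\ell\}<i\le t}\cL_i .
\end{equation}
The case $\ell=\infty$ is the non-forgetting constraint of \cite{Mirhosseini}, and $\ell=1$ is convex body chasing when the regions are convex. We consider finite streams in which every $\cK_t$ is nonempty.

A learner starts at a given point $w_0$. After seeing $\cL_1,\dots,\cL_t$ it chooses $w_t\in\cK_t$. Its movement and the best movement in hindsight are
\begin{equation}
\MOV=\sum_{t=1}^Td_{geo}(w_{t-1},w_t),\qquad
\OPT=\min_{y_0=w_0,\ y_t\in\cK_t}\ \sum_{t=1}^Td_{geo}(y_{t-1},y_t).
\end{equation}
We call any feasible sequence $(y_t)$ a comparator, and write $\OPT_t$ for the optimum of the first $t$ tasks. For a given class and window, $\CRr$ is the infimum of all $\Gamma$ for which some randomized learner satisfies $\E[\MOV]\le\Gamma\cdot\OPT$ on every stream. The stream is fixed independently of the learner's random seed. The ratio $\CRd$ is defined in the same way for deterministic learners. Memory and computation are unrestricted.

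\textit{Example 1 (Isotropic losses)}: In \cite{Mirhosseini}, a task with Hessian $\lambda_iI$ and tolerance $\eta$ per dimension is modeled by a ball of angular radius $\sqrt{2\eta/\lambda_i}$. The stream lies in $\mathfrak C_r$ for $r=\max_i\sqrt{2\eta/\lambda_i}$, provided this is at most $\pi/2$. Our upper bounds hold for each stream, so they apply to every feasible realization of the Neyman--Scott model used there.

\textit{Example 2 (Normalized linear classifiers)}: A task with labeled examples $(x_i,s_i)$ has the region $\{w:s_i\ip{x_i}w\ge0\text{ for all }i\}$, which belongs to $\mathfrak C_{\pi/2}$. A task with one example is a hemisphere.

\begin{remark}[Windows in lower bounds]\label{rem:pad}
In each of our finite-window lower bounds, the comparator stays in a fixed ball $D$ that is itself an allowed task. If every task is followed by $\ell-1$ copies of $D$, it expires before the next nontrivial task arrives, at no cost to the comparator. It therefore suffices to prove these bounds for $\ell=1$.
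\end{remark}

\section{Relating the Sphere to Flat Space}\label{sec:flat}
The flat upper bound that we use is Sellke's theorem \cite[Theorem 1.1]{Sellke}. It states that, for any sequence of nonempty compact convex sets in $\R^n$, a deterministic online algorithm can visit the sets in order with movement at most $n$ times the offline optimum from the same starting point.

For lower bounds we need a version of Christianson's theorem \cite{Christianson} in which all requests are hyperplanes. The reason is that we will multiply an instance by a linear function that takes both signs on the sphere. This operation turns a hyperplane into a hyperplane, but it can turn a general convex set into a nonconvex one. We prove the required version directly, with a recursion in the spirit of the lower bounds for task systems in \cite{KRR,BCR}.

\begin{lemma}\label{lem:hyper}
For every $n\ge1$ there is a finitely supported random pair consisting of a finite sequence of affine hyperplanes in $\R^n$ and a curve $\phi$ from $0$ to $0$, of length $\Lambda>0$, that meets them in order, with the following property. Every online algorithm that starts at $0$ and visits the hyperplanes has expected movement at least $cn\,\E[\Lambda]$.
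\end{lemma}
\begin{proof}See Appendix \ref{app:hyper}.\end{proof}

The sphere is nearly flat at small scales, so the flat lower bounds persist.

\begin{proposition}\label{prop:flat}
Let $0<r\le\pi/2$. For the class $\mathfrak B_r$, and hence for $\mathfrak C_r$, we have $\CRr\ge c\sqrt d$ if $\ell=\infty$ and $\CRr\ge cd$ if $\ell<\infty$.
\end{proposition}
\begin{proof}See Appendix \ref{app:flat}.\end{proof}

The averaging argument that removes randomness in flat space fails on the sphere, since the mean position can be zero. It can be repaired by averaging over a suitable subset of the random seeds.

\begin{proposition}\label{prop:derand}
For every class of convex regions and every window, $\CRd\le24\sqrt d\;\CRr$.
\end{proposition}
\begin{proof}See Appendix \ref{app:derand}.\end{proof}

The theorems below show that the factor $\sqrt d$ is necessary for every window.

\section{Optimal Movement under Retention Constraints}\label{sec:main}
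\subsection{Learning without Forgetting}
For a closed convex cone $\cC$, a vector $u$, and a standard Gaussian vector $g$ in $\R^d$, define
\begin{equation}
h_u(\cC)=\max\{\ip uy:y\in\cC,\ \|y\|\le1\},\qquad \delta(\cC)=\E[h_g(\cC)^2].
\end{equation}
The quantity $\delta(\cC)$ is the statistical dimension of the cone \cite{ALMT}. It lies in $[1/2,d]$ when $\cC\ne\{0\}$. Both of our non-forgetting learners are built from the following lemma.

\begin{lemma}\label{lem:nested}
Let $u\in\R^d$ and $k>0$ be given. Suppose that closed convex cones $\cC_0\supseteq\dots\supseteq\cC_T$ arrive online and that $h_u(\cC_T)\ge e^{-k}h_u(\cC_0)>0$. There is a deterministic online choice of unit vectors $x_t\in\cC_t$ such that
\begin{equation}
\sum_{t=1}^Td_{geo}(x_{t-1},x_t)\le C\sqrt{dk}.
\end{equation}
When $k=1$, there is also a choice for which this sum is at most $Cd^{3/7}\delta(\cC_0)^{1/14}$.
\end{lemma}
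\begin{proof}See Appendix \ref{app:nested}.\end{proof}

As $k\to0$, the lemma recovers the flat bound of \cite{Nested}. What we need beyond that bound is the square-root growth for large $k$ and the gain for cones of small statistical dimension. Restarting a flat algorithm whenever $h_u$ halves would give only $O(k\sqrt d)$ for large $k$. Like the Steiner point method of \cite{BKLLS}, our construction averages feasible points indexed by a random direction.

\begin{theorem}\label{thm:nested}
For $\ell=\infty$ and the class $\mathfrak C_r$, $0<r\le\pi/2$,
\begin{equation}
\CRr\asymp\sqrt d,\qquad \CRd\asymp\sqrt{d\,\min\left\{d,\ 1+\log\frac1{\cos r}\right\}}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:thm1}.\end{proof}

\subsection{Learning with a Finite Window}
When old tasks expire, the stream can continue after the intersection of all tasks has become empty. The comparator may then have to keep moving as well.

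\begin{theorem}\label{thm:window}
For every $\ell<\infty$ and the class $\mathfrak C_r$, $0<r\le\pi/2$,
\begin{equation}
\CRr\asymp d,\qquad \CRd\asymp d\,\min\left\{\sqrt d,\ \frac1{\cos r}\right\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:thm2}.\end{proof}

\begin{remark}[Origin of the exponent $3/2$]
The position $x$ of a deterministic learner is predictable, so a hard flat instance can be placed at $x$. This accounts for a factor $d$. A comparator at another point $y$ sees the same instance scaled by $\ip xy$. Whatever positions the learner takes, some fixed $y$ has $|\ip xy|=O(1/\sqrt d)$ on average, which accounts for the other factor.
\end{remark}

\subsection{Geodesic Balls}
For the geodesic balls of \cite{Mirhosseini}, the hemisphere separates three regimes.

\begin{theorem}\label{thm:balls}
For the class $\mathfrak B_r$, the optimal ratios have the following orders. Only the constants in the two deterministic upper bounds of the first row depend on $r$.
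\begin{center}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{$\ell=\infty$}&\multicolumn{2}{c}{$\ell<\infty$}\\
radius&$\CRr$&$\CRd$&$\CRr$&$\CRd$\\\hline
$0<r<\pi/2$&$\sqrt d$&$\sqrt d$&$d$&$d$\\
$r=\pi/2$&$\sqrt d$&$d$&$d$&$d^{3/2}$\\
$\pi/2<r<\pi$&$d$&$\infty$&$\infty$&$\infty$
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}See Appendix \ref{app:thm3}.\end{proof}

The first row is the flat theory of \cite{FL,Sellke,Christianson,Nested} carried to the sphere, and is included for comparison. The $O(d)$ bound in the last row holds for arbitrary closed regions, so it covers every continuous loss, convex or not.

\section{Conclusion}
We determined the optimal movement of a continual learner on the sphere, with and without forgetting, and with and without randomization. For convex regions, the difference from flat space comes down to the need to choose among distant feasible directions. A random choice removes this difference up to a constant, while a deterministic choice costs up to a factor $\Theta(\sqrt d)$. Our lower bounds concern worst-case streams, and the finite-window ones use a number of tasks that is superexponential in $d$. We have not determined the dependence on the length of the stream, and we make no claim of computational efficiency.

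\appendices
\section{Proof of Lemma \ref{lem:hyper}}\label{app:hyper}
\textit{Construction.} Put $j_0=3600$ and
\[
\rho_j=2\left(\frac{j_0}{j+j_0}\right)^{3/2},\qquad N_j=\left(2\left\lfloor\frac{j+j_0}{36}\right\rfloor\right)^2,\qquad a_j=\frac{\rho_{j-1}}{4N_j^{1/4}},\qquad b_j=\frac1{a_jN_j},
\]
with $b_0=1$. Since $\rho_{j-1}N_j^{3/4}\asymp1$, we have $b_j\le C$ for all $j$.

A level-$j$ instance is a random sequence of homogeneous linear equations in a scale variable $u$ and coordinates $z_0,\dots,z_j$. At level $0$ it is the single equation $z_0=su$, where $s$ is a uniform sign. At level $j$, concatenate $N_j$ independent level-$(j-1)$ instances, and in the $i$-th one replace $u$ by
\begin{equation}\label{eq:sub}
u^{(i)}=\frac{u+s_iz_j/a_j}{N_j},
\end{equation}
where $s_i$ is a fresh uniform sign, drawn when that block begins. The hyperplanes of the lemma are given by level $n-1$ with $u=1$.

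\textit{Online movement.} Consider any sequence of values of $(u,z)$ that depends only on the signs drawn so far and satisfies each equation when it is presented. We claim that at level $j$,
\begin{equation}\label{eq:cert}
\E[u_{\rm start}]\le\E\Big[\TV(u)+\sum_{i=0}^jb_i\TV(z_i)\Big].
\end{equation}
At level $0$, the starting value of $z_0$ is independent of $s$. Hence $\E[\TV(z_0)]\ge\E[s(z_{0,\rm end}-z_{0,\rm start})]=\E[u_{\rm end}]$, which gives the claim.

At level $j$, apply the claim to each block, conditionally on its past and on $s_i$. Let $u_i$ be the value of $u$ just before block $i$, and let $\TV_i$ denote variation within that block. Because $s_i$ is fresh, the starting value of (\ref{eq:sub}) has mean $\E[u_i]/N_j$. Its variation in the block is at most $\TV_i(u)/N_j+b_j\TV_i(z_j)$. Sum over $i$ and use $u_i-\TV_i(u)\ge u_{\rm start}-\TV(u)$ to obtain (\ref{eq:cert}).

Now take $u\equiv1$ and apply the Cauchy--Schwarz inequality to each move. The expected Euclidean movement is at least $(\sum_{i<n}b_i^2)^{-1/2}\ge cn^{-1/2}$.

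\textit{The curve.} We construct a level-$j$ curve with $\E[\Lambda^2]\le\rho_j^2$. This proves the lemma, since $\rho_{n-1}\le Cn^{-3/2}$. At level $0$, go from $0$ to $s$ and back.

At level $j$, write $N,a,\rho$ for $N_j,a_j,\rho_{j-1}$. Let $\phi_i:[0,1]\to\R^j$ be the curve of block $i$, traversed at constant speed $\Lambda_i$. Set
\[
\tau(t)=\min\{t,1-t\},\qquad\tau_i=\tau\left(\frac{i-1/2}N\right),\qquad S=\frac1N\sum_{i=1}^Ns_i\tau_i,
\]
and let $\epsilon\in\{\pm1\}$ satisfy $\epsilon S=|S|$. At time $t=(i-1+v)/N$, $v\in[0,1]$, put
\[
z_j=-a\epsilon\tau(t),\qquad(z_0,\dots,z_{j-1})=\frac{1-\epsilon s_i\tau(t)}N\,\phi_i(v).
\]
This is a nonconstant curve from $0$ to $0$. By (\ref{eq:sub}) and homogeneity, it meets the hyperplanes in order. Since $\|\phi_i\|\le\Lambda_i/2$ and $|\tau(t)-\tau_i|\le1/(2N)$, its length in block $i$ is at most $X_i/N$, where
\[
X_i=\sqrt{a^2+f_i^2\Lambda_i^2},\qquad f_i=1-\epsilon s_i\tau_i+\frac1N\ge\frac12 .
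\]
Given $s_1,\dots,s_N$, the $X_i$ are independent and have $L^2$ norm at most $\rho f_i+a^2/\rho\le2\rho$. Therefore
\[
\E[\Lambda^2]\le\rho^2\left(\E\Big(1-|S|+\frac1N+\frac1{16\sqrt N}\Big)^2+\frac4N\right).
\]
As $N$ is even, $\sum_i\tau_i=N/4$, so $N/16\le\sum_i\tau_i^2\le N/4$. Thus $\E[S^2]\le1/(4N)$, and Khintchine's inequality gives $\E|S|\ge1/(6\sqrt N)$. Using $200\le\sqrt N\le(j+j_0)/18$, we obtain
\[
\frac{\E[\Lambda^2]}{\rho^2}\le1-\frac5{24\sqrt N}+\frac7N\le1-\frac1{6\sqrt N}\le1-\frac3{j+j_0}\le\frac{\rho_j^2}{\rho^2}.
\]
\hfill$\square$

\section{Proof of Proposition \ref{prop:flat}}\label{app:flat}
We start from a random sequence of hyperplanes in $\R^{d-1}$. For $\ell<\infty$, use Lemma \ref{lem:hyper}. For $\ell=\infty$, use the instance $z_i=s_i$, $i=1,\dots,d-1$, with independent uniform signs, as in \cite{FL}. On the latter, every online algorithm moves at least $d-1$ in expectation, while a common point lies at distance $\sqrt{d-1}$.

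Fix a small $\eta>0$ and a large $R$, and use the chart $z=(w/\ip w{w_0}-w_0)/\varsigma$. As $\varsigma\to0$, it multiplies distances on $\{\|z\|\le R\}$ by $(1+o(1))/\varsigma$, and each halfspace is a limit there of balls of radius $r$. Replace each hyperplane $\{\ip az=b\}$, $\|a\|=1$, by two consecutive balls that approximate $\{\ip az\ge b-\eta\}$ and $\{\ip az\le b+\eta\}$. For small $\varsigma$, the flat comparator remains feasible.

While a learner stays in $\{\|z\|\le R\}$, the segment between its two responses passes within $2\eta$ of the hyperplane. This yields a flat online algorithm with an extra cost of at most $4\eta$ per hyperplane. If the learner leaves this set, it has moved at least $\varsigma R/2$. The flat algorithm then returns to $0$ and serves each remaining hyperplane at its point nearest to $0$, which costs at most $2R$ when $R$ is large. In both cases the flat cost is at most $C\,\MOV/\varsigma+4\eta T$, where $T$ is the number of hyperplanes. Taking expectations and choosing $\eta$ small proves both bounds.\hfill$\square$

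\section{Proof of Proposition \ref{prop:derand}}\label{app:derand}
Let $W_t$ be the position of a randomized learner, and put $\beta=(2\pi d)^{-1/2}$. For any event $A$ in the space of seeds, the vector $p_t=\E[W_t\mathbf 1_A]$ lies in the cone over $\cK_t$ and is determined by the first $t$ tasks. The average of $\E[\ip a{W_t}_+]$ over unit vectors $a$ is at least $\beta$. Hence at any time some event of the form $A=\{\ip a{W_t}>0\}$ gives $\|p_t\|\ge\beta$.

The deterministic learner outputs $p_t/\|p_t\|$. It starts with $A$ equal to the whole space and keeps the current event as long as $\|p_t\|\ge\beta/2$. When this fails, it chooses a new event with $\|p_t\|\ge\beta$. By (\ref{eq:normalize}), a step without a change of event costs at most $(\pi/\beta)\E\|W_t-W_{t-1}\|$. A change costs at most $\pi$, and it occurs only after $\sum_t\E\|W_t-W_{t-1}\|$ has grown by $\beta/2$ since the previous choice. The total is at most $(3\pi/\beta)\E[\MOV]\le24\sqrt d\,\E[\MOV]$.\hfill$\square$

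\section{Proof of Lemma \ref{lem:nested}}\label{app:nested}
Intersect every cone with $\{\ip u\cdot\ge0\}$. This leaves $h_u$ unchanged and does not increase $\delta$. Fix $\lambda>0$. We will construct online points $p_t\in\cC_t$ and a potential $V$ such that
\begin{equation}\label{eq:goal}
\|p_t\|^2\ge\lambda/8,\qquad\sum_{t=1}^T\|p_t-p_{t-1}\|\le C\big(V(\cC_0)-V(\cC_T)\big).
\end{equation}

\subsection{The Potential}
For a square-integrable function $F=F(g)$ with values in $\cC$, put $m=\E F$, $M=\E[Fg^\top]$, and
\[
J(F)=\tr(MM^\top)^{1/8}-\E\|F\|^2+\lambda\log\ip um,\qquad V(\cC)=\sup_FJ(F).
\]
The supremum is attained. Indeed, the superlevel sets of $J$ are bounded in $L^2$, the admissible functions form a closed convex set, and $J$ is weakly upper semicontinuous. By rotating $g$, we choose for each cone a maximizer for which $M$ is symmetric and positive semidefinite.

The bound $J(F)\le V(\cC)$ also holds when $F$ is a function of $d+1$ Gaussian variables. In that case $M$ is $d\times(d+1)$ and has a nonzero kernel vector. Averaging $F$ over that Gaussian direction preserves $m$ and $MM^\top$ and does not increase $\E\|F\|^2$.

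Let $v_\lambda=\max_{s>0}(\lambda\log s-s^2)$. We claim that
\begin{equation}\label{eq:range}
0\le V(\cC)-\lambda\log h_u(\cC)-v_\lambda\le\min\big\{d,\ \lambda+d^{6/7}\delta(\cC)^{1/7}\big\}.
\end{equation}
Constant functions give the lower bound. For the upper bounds, let $F$ be the maximizer and note that $\ip um\le h_u(\cC)\|m\|$. Bessel's inequality gives $\E\|F\|^2\ge\|m\|^2+\tr M^2$, and $\tr(M^{1/4}-M^2)\le d$. This proves the first bound. For the second, put $s^2=\E\|F\|^2$. Then $\tr M=\E\ip Fg\le s\sqrt{\delta(\cC)}$, so
\[
\tr M^{1/4}\le d^{3/4}\delta(\cC)^{1/8}s^{1/4}\le d^{6/7}\delta(\cC)^{1/7}+s^2/2
\]
by Young's inequality. Finally, $\|m\|\le s$ and $\lambda\log s-s^2/2\le v_\lambda+\lambda$.

\subsection{A Set of Feasible Points Far from the Origin}
For the maximizer $F$, let $Z=\{\E[\chi(F-m)]:|\chi|\le1\}$, where $\chi$ ranges over measurable functions of $g$. This is a compact convex set with support function $z(a)=\E|\ip a{F-m}|$.

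For $y\in\cC$ and $t\ge0$, the function $F+ty$ is admissible and has the same $M$. Differentiating at $t=0$ gives $2\ip my\ge\lambda\ip uy/\ip um\ge0$. The choice $y=m$ gives $\|m\|^2\ge\lambda/2$. A point of $m+\frac14Z$ has the form $\E[(1+\frac14(\chi-\E\chi))F]$, so it equals $m/2+y$ for some $y\in\cC$. Consequently,
\begin{equation}\label{eq:far}
m+\tfrac14Z\subseteq\cC\cap\{p:\|p\|^2\ge\lambda/8\}.
\end{equation}

We next show that, for every unit vector $a$,
\begin{equation}\label{eq:Mz}
\|Ma\|\le Cz(a)^{6/7}.
\end{equation}
For a unit vector $b$, let $F_b$ be the average of $F$ over the Gaussian direction $b$. It has mean $m$ and matrix $M(I-bb^\top)$. Since $J(F_b)\le J(F)$, interlacing of singular values gives $\E\|F-F_b\|^2\le\|M\|_{\rm op}^{1/4}$. Also $Mb=\E[(F-F_b)\ip bg]$, so $\|Mb\|^2\le\E\|F-F_b\|^2$. Taking $b$ to be a top eigenvector shows that $\|M\|_{\rm op}\le1$. Hence $\E\|F-F_b\|^2\le1$ for every $b$.

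If $Ma\ne0$, take $b=Ma/\|Ma\|$ and $X=\ip a{F-F_b}$. Then $\|X\|_1\le2z(a)$ and $\|X\|_2\le1$. H\"older's inequality gives
\[
\|Ma\|=\E[X\ip bg]\le\|X\|_{14/13}\,\|\ip bg\|_{14}\le C\|X\|_1^{6/7}\|X\|_2^{1/7},
\]
which proves (\ref{eq:Mz}).

\subsection{Stability}
Let $\cC'\subseteq\cC$, mark the objects of $\cC'$ by primes, and put $\Delta=V(\cC)-V(\cC')$. The logarithm is concave, and so is $M\mapsto\tr M^{1/4}$ on positive semidefinite matrices. Testing $V(\cC)$ with $(F+F')/2$ therefore gives
\begin{equation}\label{eq:L2}
\E\|F-F'\|^2\le2\Delta .
\end{equation}

Fix a unit vector $a$. Put $\eta=\E|\ip a{F-F'}|$, and let $\chi\in\{\pm1\}$ be the sign of $\ip a{F-F'}$. With an additional Gaussian variable $g_0$, define
\[
F''=\tfrac12(F+F')+\tfrac12\operatorname{sgn}(g_0)\,\chi\,(F-F').
\]
Given $g$, this equals $F$ or $F'$ with equal probability. Its matrix is $[\,\bar M\ \ v\,]$, where $\bar M=(M+M')/2$ and $v=\E[\chi(F-F')]/\sqrt{2\pi}$. Let $Q=\bar M^2+vv^\top$. From $J(F'')\le V(\cC)$ and concavity,
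\[
\frac\Delta2\ge\tr Q^{1/8}-\tr(Q-vv^\top)^{1/8}\ge\frac18\,v^\top Q^{-7/8}v,
\]
where the inverse is taken on the range of $Q$. By the Cauchy--Schwarz and Jensen inequalities, $\ip av^2\le(v^\top Q^{-7/8}v)(a^\top Qa)^{7/8}$. Since $\ip av=\eta/\sqrt{2\pi}$, it follows that
\[
\eta\le C\Delta^{1/2}\big(\|Ma\|+\|M'a\|+\eta\big)^{7/8}.
\]

Suppose that $\Delta\le\varepsilon\le1/16$. Then $\eta\le1$ by (\ref{eq:L2}), and $z(a)\le z'(a)+2\eta$. Applying (\ref{eq:Mz}) and then Young's inequality,
\[
\eta\le C\varepsilon^{1/2}(z'(a)+\eta)^{3/4}\le\varepsilon^{1/4}(z'(a)+\eta)+C\varepsilon^{5/4}.
\]
Hence $\eta\le2\varepsilon^{1/4}z'(a)+C\varepsilon^{5/4}$. We also have $|\ip a{m-m'}|\le\eta$. Comparing support functions gives, for $0\le\theta\le1/4$,
\begin{equation}\label{eq:stable}
m+\theta Z\subseteq m'+(\theta+3\varepsilon^{1/4})Z'+\{x:\|x\|\le C\varepsilon^{5/4}\}.
\end{equation}
The exponent $5/4$ exceeds $1$, which makes the corrections in the next step summable.

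\subsection{Chaining}
Put $\varepsilon_j=16^{-j-5}$, $\theta_0=0$ and $\theta_{j+1}=\theta_j+3\varepsilon_j^{1/4}$, so that $\theta_j<1/4$ for all $j$. Let $D_t=V(\cC_0)-V(\cC_t)$. A level-$j$ epoch is a maximal interval of times on which $\lfloor D_t/\varepsilon_j\rfloor$ is constant, and $s_j(t)$ is the first time in the level-$j$ epoch of $t$. Each level refines the previous one.

Write $m_s,Z_s$ for the objects of $\cC_s$. Set $p_t^0=m_{s_0(t)}$, and let $p_t^{j+1}$ be the point of $m_{s_{j+1}(t)}+\theta_{j+1}Z_{s_{j+1}(t)}$ nearest to $p_t^j$. These choices are online, and $p^j$ is constant on level-$j$ epochs. By (\ref{eq:stable}), $\|p_t^{j+1}-p_t^j\|\le C\varepsilon_j^{5/4}$, so the limit $p_t=\lim_jp_t^j$ exists. By (\ref{eq:far}), $\|p_t\|^2\ge\lambda/8$. Applying (\ref{eq:stable}) between times $s_j(t)$ and $t$, and then (\ref{eq:far}), shows that $p_t^j$ is within $C\varepsilon_j^{5/4}$ of $\cC_t$. Thus $p_t\in\cC_t$.

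The sequence $p^0$ changes at most $D_T/\varepsilon_0$ times. By (\ref{eq:L2}) and the Cauchy--Schwarz inequality, its total movement is at most $CD_T$. The difference $p^{j+1}-p^j$ changes at most $D_T/\varepsilon_{j+1}$ times, so its total movement is at most $CD_T\varepsilon_j^{1/4}$. Summing over $j$ proves (\ref{eq:goal}).

Finally, let $x_t=p_t/\|p_t\|$. By (\ref{eq:normalize}), its movement is at most $CD_T/\sqrt\lambda$. For $\lambda=d/k$, (\ref{eq:range}) gives $D_T\le2d$. For $k=1$ and $\lambda=d^{6/7}\delta(\cC_0)^{1/7}$, it gives $D_T\le3\lambda$. These are the two asserted bounds.\hfill$\square$

\section{Proof of Theorem \ref{thm:nested}}\label{app:thm1}
Write $\gamma=\cos r$, and let $\cC_t$ be the cone over $\cK_t$. The randomized lower bound is Proposition \ref{prop:flat}.

\subsection{Reduction to Absolute Bounds}
Here $\OPT_t$ is the distance from $w_0$ to $\cK_t$. Stay at $w_0$ while it is zero. While $\OPT_t\in(2^{-i-1},2^{-i}]$ for some $i\ge0$, apply Lemma \ref{lem:nested} to the cones over $\cK_t\cap B_{w_0}(2^{-i})$, with $u=w_0$ and $k=4^{-i}\ge-\log\cos2^{-i}$. Including its first move, this stage costs at most $C\sqrt d\,2^{-i}$. All these stages together cost at most $C\sqrt d\,\OPT$. Once $\OPT_t>1$, it suffices to bound the remaining movement by the asserted ratio itself.

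\subsection{The Randomized Learner}
A trial begins by drawing a standard Gaussian vector $g$, and lasts while $h_g(\cC_t)>1$. Its phase $i\ge1$ consists of the times with $h_g(\cC_t)\in(2^{i-1},2^i]$. In each phase, use the second bound of Lemma \ref{lem:nested} with $u=g$. A phase that starts at time $t$ costs at most
\begin{equation}\label{eq:phase}
Cd^{3/7}\delta(\cC_t)^{1/14}\le C\sqrt d,
\end{equation}
including its first move.

Let $\mu_t=\E[h_g(\cC_t)]$, which is nonincreasing in $t$. Since $h_g$ is $1$-Lipschitz in $g$, we have $\delta(\cC_t)\le\mu_t^2+1$. Let $t_i$ be the last time with $\mu_t>2^i+d^{1/4}$, if there is one. It does not depend on $g$. Phase $i$ can start by time $t_i$ only if $h_g(\cC_{t_i})\le2^i$, which has probability at most $e^{-\sqrt d/2}$ by Gaussian concentration. By (\ref{eq:phase}), the phases with $2^i\le4\sqrt d$ have expected total cost at most
\[
C\sum_{i\ge1:\ 2^i\le4\sqrt d}\left(d^{3/7}(2^i+d^{1/4})^{1/7}+\sqrt d\,e^{-\sqrt d/2}\right)\le C\sqrt d .
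\]
A phase with $2^i>4\sqrt d$ requires $\|g\|>2^{i-1}$, which has probability at most $d\,4^{1-i}$. These phases also contribute at most $C\sqrt d$.

When a trial ends, start another on the current task with a fresh $g$. The same estimate holds conditionally on the past. Fix a point $y$ of the final feasible set. A trial with $\ip gy>1$ never ends, and this event has probability greater than $0.15$. The expected total cost is therefore at most $C\sqrt d$.

\subsection{Deterministic Learners}
Proposition \ref{prop:derand} now gives $\CRd\le Cd$. If $\gamma>0$, let $u$ be the center of a ball of radius $r$ that contains $\cL_1$. Then $\gamma\le h_u(\cC_t)\le1$ for all $t\ge1$. Lemma \ref{lem:nested} with $k=1+\log(1/\gamma)$ gives the other upper bound.

For the lower bound, define $\epsilon>0$ by $\epsilon^2=1-\gamma^{2/(d-2)}$. We present the tasks $B_{w_0}(r)\cap U_t$, $t=1,\dots,d-2$, for decreasing subspaces $U_t$ with $U_0=\R^d$. Let $q_t$ be the orthogonal projection of $w_0$ onto $U_t$. Given the learner's position $w_{t-1}\in U_{t-1}$, choose a unit vector $f\in U_{t-1}$ orthogonal to $w_{t-1}$ and $q_{t-1}$, and put
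\[
a=\epsilon w_{t-1}+\sqrt{1-\epsilon^2}\,f,\qquad U_t=U_{t-1}\cap a^\perp .
\]
Then $\|q_t\|^2\ge(1-\epsilon^2)\|q_{t-1}\|^2$, so $\|q_t\|\ge\gamma$ throughout. All feasible sets are therefore nonempty, and $\OPT\le r$. Each move costs at least $\epsilon$, because $\ip a{w_{t-1}}=\epsilon$ and $\ip a{w_t}=0$. Thus $\CRd\ge(d-2)\epsilon/r$. The asserted bound follows from $\epsilon^2\ge c\min\{1,\log(1/\gamma)/d\}$, $\log(1/\gamma)\ge r^2/2$ and $r\le\pi/2$.\hfill$\square$

\section{Proof of Theorem \ref{thm:window}}\label{app:thm2}
Again write $\gamma=\cos r$. The randomized lower bound is Proposition \ref{prop:flat}.

\subsection{The Randomized Learner}
For a point $q$ of the sphere, the chart $w\mapsto w/\ip wq$ maps the convex regions in $B_q(1)$ to compact convex sets. It is $4$-Lipschitz there, and its inverse is $1$-Lipschitz. Let $\mathcal A_q$ be Sellke's algorithm in this chart, started at $q$ and run on the sets $\cK_t\cap B_q(1)$. Call $\mathcal A_q$ \emph{alive} as long as its requests can be served from $q$ by a path of length at most $1$. While it is alive, its movement is at most $4d$ times the length of the shortest such path.

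Follow $\mathcal A_{w_0}$ while $\OPT_t\le1$. Afterwards, work in phases with a $\frac12$-net $\mathcal N$ of the sphere, $|\mathcal N|\le6^d$. At the first task of a phase, start all $\mathcal A_q$, $q\in\mathcal N$. At least one is alive after that task. When a later task leaves none alive, it becomes the first task of a new phase. Every comparator moves more than $1/2$ between the starts of consecutive phases. Hence there are at most $1+2\,\OPT\le3\,\OPT$ phases.

Within a phase we combine the algorithms by exponential weights \cite{BB}, with the coupling of \cite{GVW}. Give $\mathcal A_q$ the weight $\omega_q(t)=\exp(-\text{its movement so far})$ if it is alive, and $0$ otherwise. Let $\Omega_t$ be the total weight. Initially, sample an index in proportion to the weights. At time $t$, keep the current index $q$ with probability $\omega_q(t)/\omega_q(t-1)$, and otherwise sample again from the current weights. Output the position of the selected algorithm.

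By induction, the index has law $\omega_q(t)/\Omega_t$. The probability of resampling is $1-\Omega_t/\Omega_{t-1}\le\log(\Omega_{t-1}/\Omega_t)$. Since $xe^{-x}\le1-e^{-x}$, the expected movement on the event of no resampling is at most this probability. Throughout the phase, $e^{-4d}\le\Omega_t\le6^d$. A phase therefore costs at most $\pi+(\pi+1)(4+\log6)d$ in expectation, and $\CRr\le Cd$.

\subsection{Deterministic Upper Bounds}
Proposition \ref{prop:derand} gives $\CRd\le Cd^{3/2}$. If $\gamma>0$, run Sellke's algorithm in $\R^d$ on the convex hulls of the sets $\cK_t$ and normalize its output. Every point of such a hull has norm at least $\gamma$, and its normalization lies in $\cK_t$. By (\ref{eq:normalize}), $\CRd\le\pi d/(2\gamma)$.

\subsection{The Deterministic Lower Bound}
Take $\ell=1$ and $D=B_{w_0}(r)$. Split $\R^d=U\oplus U^\perp$, where $w_0\in U$ and $\dim U^\perp=n=\lfloor d/2\rfloor$. Write $z(w)$ for the component of $w$ in $U^\perp$. Let $Y$ be the set of unit vectors $y\in U$ with $\ip y{w_0}=\min\{1,2\gamma\}$. Fix a sufficiently small $\varsigma>0$.

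The stream consists of rounds. At the start of a round, the learner is at some point $x\in U$. For a realization of Lemma \ref{lem:hyper} in $U^\perp$, form a \emph{block} by replacing each hyperplane $\{\ip az=b\}$ with the task
\begin{equation}\label{eq:lift}
D\cap\{w:\ip a{z(w)}=\varsigma b\ip xw\},
\end{equation}
and appending the task $D\cap U$.

For every $y\in Y$, the curve $y+\vars\ip xy\phi$ meets the subspaces in (\ref{eq:lift}) in order and returns to $y$. This holds for either sign of $\ip xy$. The curve has norm at least $1$, so its normalization has length at most
\begin{equation}\label{eq:comp}
\varsigma\,|\ip xy|\,\Lambda .
\end{equation}
The normalized curve lies in $D$. If $\gamma>0$, this holds for small $\varsigma$ because $Y$ lies in the interior of $D$. If $\gamma=0$, the curve is orthogonal to $w_0$.

We choose each block according to the learner's history. Its responses to a block define a flat online algorithm started at $0$, with position $z(w)/(\varsigma\ip xw)$, for as long as $\ip xw\ge1/2$. If this inequality fails, continue the flat algorithm in any feasible way. By Lemma \ref{lem:hyper}, some realization makes the flat algorithm move at least $cn\Lambda$. Present the block of that realization. Repeat, with the same $x$, until the end of the first block by which the learner has moved at least $1$ in the round.

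During every block but the last, $\ip xw\ge\cos1>1/2$, and the map $w\mapsto z(w)/\ip xw$ is $6$-Lipschitz on this set. The learner therefore moves at least $cn\varsigma\Lambda$ in each such block. The length $\Lambda$ takes finitely many positive values, so the round ends, and for small $\varsigma$,
\[
\sum_{\text{blocks of the round}}\varsigma\Lambda\le\frac Cn+\varsigma\max\Lambda\le\frac Cd .
\]

Run $R$ rounds, with starting points $x_1,\dots,x_R$. The learner moves at least $R$. A comparator can first move to any $y\in Y$ and then pay (\ref{eq:comp}) in each block. For $y$ uniform on $Y$ and any unit vector $x\in U$, we have $\E|\ip xy|\le2\gamma+(\dim U-1)^{-1/2}$. Hence
\[
\OPT\le\pi+\frac Cd\min_{y\in Y}\sum_{i=1}^R|\ip{x_i}y|\le\pi+\frac{CR}d\left(\gamma+\frac1{\sqrt d}\right).
\]
Letting $R\to\infty$ gives $\CRd\ge cd\min\{\sqrt d,1/\gamma\}$.\hfill$\square$

\section{Proof of Theorem \ref{thm:balls}}\label{app:thm3}
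\subsection{Radius at Most $\pi/2$}
Theorems \ref{thm:nested} and \ref{thm:window} give the upper bounds. Proposition \ref{prop:flat} gives all lower bounds except the deterministic ones at $r=\pi/2$.

For those, we turn a deterministic learner for hemispheres, with ratio $\Gamma$, into one for convex regions. Given $\cK_t$, feed it hemispheres containing $\cK_t$ until it comes within $\eta_t=2^{-t}\OPT_t$ of $\cK_t$, and output a nearest point of $\cK_t$. If $\OPT_t=0$, nothing needs to be fed. Otherwise, a point farther than $\eta_t$ from $\cK_t$ is at Euclidean distance at least $\sin\min\{\eta_t,\pi/2\}$ from the cone over $\cK_t$, so a separating hemisphere forces a move of that length. The optimum of the fed stream is at most $\OPT_t$, so the procedure terminates. The corrections cost at most $2\sum_t\eta_t\le2\,\OPT$.

The lower bounds of Theorems \ref{thm:nested} and \ref{thm:window} therefore apply to $\Gamma+2$. For $1<\ell<\infty$, apply the same argument to regions inside $D$ and pad as in Remark \ref{rem:pad}.

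\subsection{Lower Bounds beyond the Hemisphere}
We show that balls of radius $r>\pi/2$ can confine the learner to a neighborhood of a finite set. Let $\psi_*=(\pi-r)/2$. Choose a unit vector $\nu\perp w_0$ and let $E=\mathbb S^{d-1}\cap\nu^\perp$. A point $q\cos\psi+\nu\sin\psi$ with $q\in E$ and $|\psi|<\pi/2$ has longitude $q$ and latitude $\psi$. Let $P\subset E\cap B_{w_0}(\varsigma)$ be finite and nonempty, with $\varsigma<\psi_*/2$. For a small $\eta>0$, let $G(P)$ be the open set of points with $|\psi|<\psi_*$ whose longitude is at distance less than $\eta$ from $P$.

Every $w\notin G(P)$ lies outside some ball of radius $r$ that contains $P$. The complement of such a ball is an open cap of radius $2\psi_*$. If $d_{geo}(w,w_0)\ge\psi_*$, center this cap on the geodesic from $w_0$ through $w$, at distance $\min\{\pi,d_{geo}(w,w_0)+3\psi_*/2\}$ from $w_0$. Otherwise $|\psi|<\psi_*$, and the longitude $q$ of $w$ is at distance at least $\eta$ from $P$. Assume $\psi\ge0$ by symmetry, and define $\psi_0$ by $\cos\psi_0=\cos(2\psi_*)/\cos\eta$. For small $\eta$ we have $\psi_*\le\psi_0<2\psi_*$. The cap centered at $q\cos\psi_0+\nu\sin\psi_0$ contains $w$, and meets $E$ only at points closer than $\eta$ to $q$.

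By compactness, there is a finite family $\mathcal F(P)$ of balls that contain $P$ and whose intersection lies in $G(P)$. The longitude is $C$-Lipschitz on $\{|\psi|\le\psi_*\}$. For $0<\sigma\le1/4$ and small $\varsigma$, a volume bound lets us choose $P$ with $N\ge(2\sigma)^{-(d-2)}$ points at mutual distances at least $\sigma\varsigma$. Take $\eta\le\sigma\varsigma/4$.

For $\ell=\infty$, present $\mathcal F(P)$, delete one point from $P$, and repeat until one point remains. Then $\OPT\le\varsigma$. The learner pays at least $c\sigma\varsigma$ whenever the point nearest to its longitude is deleted. Against a deterministic learner we can always delete that point. This gives a ratio of at least $c\sigma(N-1)$, which tends to infinity as $\sigma\to0$ because $d\ge4$. Against a randomized learner, take $\sigma=1/4$ and delete in uniformly random order. The expected number of forced moves is $\sum_{i=2}^N1/i\ge cd$.

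For $\ell<\infty$, simulate a request to visit a subset $P'\subseteq P$ by cycling through $\mathcal F(P')$ many times. By compactness, a learner that avoids $G(P')$ pays a fixed positive amount per cycle. With enough cycles, it either visits $G(P')$ or pays at least $1$. In the first case, move to the point of $P'$ nearest to its longitude at the visit. In the second case, move to any point of $P'$. This chases arbitrary subsets of $P$ at cost at most $C\,\MOV+2\varsigma$. On every $N$-point metric space, that problem has randomized ratio $\Omega(\log N)$, even with an additive constant \cite{BCR}. Since $N$ is arbitrary, $\CRr=\CRd=\infty$.

\subsection{The Randomized Upper Bound for Arbitrary Nested Closed Sets}
By the doubling argument of Appendix \ref{app:thm1}, it suffices to follow nested nonempty compact subsets of $B_{w_0}(\rho)$ with expected movement at most $Cd\rho$. We use a multiscale version of the perturbed leader method \cite{KV}.

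For $j\ge1$, let $\mathcal N_j$ be a $2^{-j}\rho$-net of this ball, with $\log|\mathcal N_j|\le Cdj$. Put $\tau_j=2^{-j/2}$, and draw independent standard exponential variables $\xi_{j,q}$ for $q\in\mathcal N_j$. A chain $(q_j)_{j\ge1}$ with $q_j\in\mathcal N_j$ is feasible if some feasible point is within $2^{-j}\rho$ of $q_j$ for every $j$. Its score is $\sum_j\tau_j\xi_{j,q_j}$. The largest feasible score is nonnegative and nonincreasing in time, and its mean is at most $\sum_j\tau_j(1+\log|\mathcal N_j|)\le Cd$. Almost surely it is attained, by compactness, at a unique chain. Output the limit point of that chain.

Fix a time step, a level $j$, and $q\in\mathcal N_j$. Condition on all variables except $\xi_{j,q}$, and on the event that the best chain uses $q$ before this step. Its lead $G$ over the chains that avoid $q$ stochastically dominates an exponential variable of mean $\tau_j$. The decrease $\Delta$ of the best score through $q$ does not depend on $\xi_{j,q}$. The best chain can leave $q$ only if $G\le\Delta$, and the overall maximum decreases by at least $\min\{G,\Delta\}$. Moreover,
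\[
\mathbb P[G\le\Delta]\le1-e^{-\Delta/\tau_j}\le\frac{\E\min\{G,\Delta\}}{\tau_j}.
\]
Summing over $q$ and over time shows that level $j$ changes at most $Cd/\tau_j$ times in expectation. If the first level to change is $j$, the output moves by at most $4\cdot2^{-j}\rho$. The expected movement is therefore at most $Cd\rho\sum_j2^{-j/2}\le Cd\rho$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Wang} L. Wang, X. Zhang, H. Su, and J. Zhu, ``A comprehensive survey of continual learning: Theory, method and application,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2024.
\bibitem{EWC} J. Kirkpatrick \emph{et al.}, ``Overcoming catastrophic forgetting in neural networks,'' \emph{Proc. Natl. Acad. Sci. USA}, 2017.
\bibitem{Mirzadeh} S. I. Mirzadeh, M. Farajtabar, R. Pascanu, and H. Ghasemzadeh, ``Understanding the role of training regimes in continual learning,'' in \emph{NeurIPS}, 2020.
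\bibitem{Knoblauch} J. Knoblauch, H. Husain, and T. Diethe, ``Optimal continual learning has perfect memory and is NP-hard,'' in \emph{ICML}, 2020.
\bibitem{Evron22} I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, ``How catastrophic can catastrophic forgetting be in linear regression?'' in \emph{COLT}, 2022.
\bibitem{Evron23} I. Evron \emph{et al.}, ``Continual learning in linear classification on separable data,'' in \emph{ICML}, 2023.
\bibitem{SK} M. Schliserman and T. Koren, ``Near-optimal last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv:2610.25469, 2026.
\bibitem{Mirhosseini} N. Mirhosseini, ``Effect of spherical parameter space on number of non-forgetting tasks and capacity of continual learning,'' arXiv:2610.17453, 2026.
\bibitem{FL} J. Friedman and N. Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol. 9, pp. 293--321, 1993.
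\bibitem{AGGT} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, ``Chasing convex bodies with linear competitive ratio,'' in \emph{SODA}, 2020, arXiv:1905.11877.
\bibitem{Sellke} M. Sellke, ``Chasing convex bodies optimally,'' in \emph{SODA}, 2020, arXiv:1905.11968.
\bibitem{Christianson} N. Christianson, ``A linear lower bound for convex body chasing in every norm,'' arXiv:2610.32670, 2026.
\bibitem{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, ``Chasing nested convex bodies nearly optimally,'' in \emph{SODA}, 2020, arXiv:1811.00999.
\bibitem{Nested} ``Chasing nested convex bodies optimally,'' arXiv:2612.21049, 2026.
\bibitem{KRR} H. Karloff, Y. Rabani, and Y. Ravid, ``Lower bounds for randomized $k$-server and motion-planning algorithms,'' \emph{SIAM J. Comput.}, 1994.
\bibitem{BCR} S. Bubeck, C. Coester, and Y. Rabani, ``The randomized $k$-server conjecture is false!'' in \emph{STOC}, 2023.
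\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, 2014.
\bibitem{BB} A. Blum and C. Burch, ``On-line learning and the metrical task system problem,'' \emph{Mach. Learn.}, 2000.
\bibitem{GVW} S. Geulen, B. V\"ocking, and M. Winkler, ``Regret minimization for online buffering problems using the weighted majority algorithm,'' in \emph{COLT}, 2010.
\bibitem{KV} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, 2005.
\end{thebibliography}

\end{document}
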